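\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\case}[1]{\smallskip\noindent\underline{\it #1}:}

\begin{document}

\title{\bf On size-independent ultimate bounds for networks of heterogeneous semi-passive systems over directed graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider strictly semi-passive systems, possibly with internal dynamics, that are coupled diffusively through their outputs over an arbitrary fixed directed graph with weighted in-degrees at most $d$. Each storage function is the sum of an output energy and an internal energy, and the dissipation grows at least like their powers $\alpha\in[0,1]$ and $\beta\in(0,1]$, respectively. These hypotheses include those of \cite{LPL}. We prove that they guarantee, for every $d$, an ultimate bound independent of the size and topology of the network if and only if $(3-\alpha)(2-\beta)\le4$. When the inequality is strict, we also find the optimal exponent of $d$ in the bound. For quadratic storage and dissipation of order $|x|^p$, the threshold is $p=5-\sqrt{17}$.
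\end{abstract}

\begin{theorem}\label{main}
Let $N$ systems
\begin{equation}\label{sys}
\dot x_i=f_i(x_i,u_i),\qquad y_i=h_i(x_i),\qquad x_i\in\R^{n_i},
\end{equation}
with continuous $f_i,h_i$ and with inputs and outputs of one common dimension, be coupled by
\begin{equation}\label{cpl}
u_i=-\sum_j a_{ij}(y_i-y_j),\qquad a_{ij}\ge0,\qquad \sum_j a_{ij}\le d,
\end{equation}
where $d\ge1$ and the weights are constant. No connectivity is required. Suppose that there are radially unbounded $C^1$ functions $V_i$ and continuous functions $H_i$ such that, for all $x_i$ and $u$,
\begin{equation}\label{sp}
\begin{gathered}
\nabla V_i(x_i)^\top f_i(x_i,u)\le y_i^\top u-H_i(x_i),\\
V_i=w_i+W_i,\qquad w_i:=\tfrac12|y_i|^2,\qquad W_i\ge0 .
\end{gathered}
\end{equation}
Suppose also that $H_i\ge-c$ everywhere and that\footnote{We put $w^0:=1$, so the second entry of the maximum imposes nothing if $\alpha=0$. We write $z_+:=\max\{z,0\}$. Uniqueness of solutions is not assumed.}
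\begin{equation}\label{diss}
H_i\ge\max\big\{\psi(V_i),\ \lambda(w_i^\alpha-1),\ \lambda W_i^\beta\big\}
\quad\text{whenever } V_i\ge\rho,
\end{equation}
where $\alpha\in[0,1]$, $\beta\in(0,1]$, $\lambda,c,\rho>0$, and $\psi$ is continuous and positive. Call $(\alpha,\beta,\lambda,c,\rho,\psi)$ the \emph{data}, and put
\[
v(t):=\max_i V_i(x_i(t)),\qquad \Delta:=4-(3-\alpha)(2-\beta).
\]
\begin{enumerate}
\item[(i)] All maximal solutions exist and are bounded on $[0,\infty)$, and $\limsup_{t\to\infty}v(t)$ is bounded by a constant that depends only on the network.
\item[(ii)] If $\Delta\ge0$, this constant can be chosen to depend only on the data and $d$.
\item[(iii)] If $\Delta>0$, $r\ge1$ and $v(0)\le r$, then
\[
v(t)\le C\big(d^{2/\Delta}+(dr)^{1/\beta}\big)\quad\forall t\ge0,
\qquad v(t)\le Cd^{2/\Delta}\quad\forall t\ge T,
\]
where $C$ depends only on the data, and $T$ only on the data, $d$ and $r$.
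\item[(iv)] Conversely, given $\alpha$, $\beta$ and $\Delta'>\Delta$, there are $\lambda,c,\rho,\psi$ and $d_0$ with the following property. If $d\ge d_0$, $R\ge1$ and $R^{\Delta'}\le d^2$, then some directed path of smooth systems on $\R^3$ satisfies the hypotheses above and has a periodic solution with $\max_t v(t)\ge R$.
\end{enumerate}
In particular, the conclusion of (ii) fails for large $d$ when $\Delta<0$ (take $\Delta'=0$), and the exponent $2/\Delta$ in (iii) cannot be lowered.
\end{theorem}

\begin{remark}
Lazri, Panteley and Lor\'ia \cite{LPL} prove boundedness for $\dot x_i=f_i(x_i)+u_i$, $y_i=x_i$, on graphs with a spanning tree. In \cite{LMPL} this is strengthened to ultimate boundedness, uniformly in a common gain that is bounded away from zero, with a bound that depends on the Laplacian. For these systems the inequality in \eqref{sp}, being valid for all $u$, forces $\nabla V_i=x_i$. They are therefore the case $W_i\equiv0$, $\alpha=0$, $\beta=1$ of Theorem~\ref{main}, for which $\Delta=1$.

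When $W_i\equiv0$ for all $i$, the classical maximum principle also removes the dependence on $d$. Indeed, $y_i^\top u_i\le0$ at a node with the largest $|y_i|$, so the upper right derivative of $v$ is at most $-\psi(v)$ while $v\ge\rho$. Thus $\rho$ is an ultimate bound for all weights. This argument is unavailable when the nodes store energy that their outputs do not show.
\end{remark}

\begin{remark}
Boundedness under output coupling is studied in \cite{PGN} for symmetric graphs, and in \cite{SN,MNR} for strongly connected graphs with delays, which we do not treat. Those proofs add up the storage functions, so their bounds depend on the network. Size-independent bounds are the subject of scalable input-to-state stability \cite{BK,Silva}, where they are derived from conditions on the gains between neighbours. No such condition is imposed here.

For systems in the usual normal form $\dot y=F(y,z)+u$, $\dot z=G(y,z)$, every non-negative storage function splits as in \eqref{sp}, because $\partial V/\partial y=y$. For instance, the Hindmarsh--Rose neuron with the storage function given in \cite{MNR} has $\alpha=\beta=1$, and (iii) gives the ultimate bound $Cd$. If $V_i=|x_i|^2/2$ and $H_i$ is of order $|x_i|^p$, $0<p\le2$, then $\alpha=\beta=p/2$, and $\Delta\ge0$ means $p\ge5-\sqrt{17}$.
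\end{remark}

\begin{proof}[Proof of Theorem \ref{main}]
Write $(Lw)_i:=\sum_j a_{ij}(w_i-w_j)$. Expanding the squares and using the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{id}
y_i^\top u_i=-(Lw)_i-\frac12\sum_j a_{ij}|y_i-y_j|^2
\le-(Lw)_i-\frac{|u_i|^2}{2d}.
\end{equation}

For (i) we adapt the cascade argument of \cite{LPL,LMPL}, with the weighted storage function of \cite{PL}. Order the strongly connected components so that each receives external links only from earlier ones. Let $\mathcal S$ be a component, let $\pi$ be a positive left null vector of its own Laplacian, and let $U:=\sum_{i\in\mathcal S}\pi_iV_i$. As long as $w_j\le R$ on the earlier components, with $R\ge\rho$, \eqref{id} gives
\[
\dot U\le-\sum_{i\in\mathcal S}\pi_iH_i
-\frac12\sum_{i,j\in\mathcal S}\pi_ia_{ij}|y_i-y_j|^2
+\sum_{i\in\mathcal S,\,j\notin\mathcal S}\pi_ia_{ij}(R-w_i).
\]
The right-hand side is a continuous function of the states in $\mathcal S$, and each of its terms is bounded above. It is negative if $w_i>R$ for all $i\in\mathcal S$. If instead some $w_i\le R$ and $U$ is large, then some $W_j$ or some $w_j$ is large. In the first case $H_j$ is large, and in the second the output difference along some edge of $\mathcal S$ is large. Hence the right-hand side is negative on a set $\{U\ge U_R\}$. By induction over the components, each solution is bounded on its interval of existence, and so exists for all $t\ge0$. A second induction, with $R$ exceeding the ultimate bound of the earlier components, completes the proof of (i).

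For the uniform bounds, we apply the maximum principle to time averages of the $w_i$. Integrating in time before comparing, and then estimating a supremum by a smaller power of itself, are devices known from reaction--diffusion systems with mass control \cite{Pierre,FMT}. Here they lead to the following estimate. This lemma and the next two are proved further below.

\begin{lemma}\label{sub}
Let $M\ge\max\{1,\rho\}$. There are $C_*$, depending only on the data, and $\delta>0$, depending only on the data and $M$, with the following property. If $r\ge1$, $v(0)\le r-1$ and $v\le M$ on $[0,t_1]$, then on $[0,t_1]$
\begin{equation}\label{key}
v(t)\le C_*M\big(d^2M^{-\Delta}\big)^{1/(1+\alpha)}
+C_*dM^{1-\beta}(3r-\delta t)_+ .
\end{equation}
\end{lemma}

Let $\Delta>0$ and $M_*:=\max\{1,\rho,(4C_*)^{(1+\alpha)/\Delta}\}\,d^{2/\Delta}$. The first term in \eqref{key} is at most $M/4$ if $M\ge M_*$. Given $v(0)\le r$, apply the lemma with $r+1$ in place of $r$ and with
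\[
M=M_0:=\max\big\{M_*,\ r+1,\ (12C_*d(r+1))^{1/\beta}\big\}.
\]
It shows that $v\le M_0/2$ as long as $v\le M_0$. By continuity, $v\le M_0$ for all $t\ge0$. Next, suppose that $v\le M$ on $[t_0,\infty)$, with $M\ge M_*$. Applying the lemma from time $t_0$ with $r=M+1$, we get $v\le M/4$ after the time $t_0+3(M+1)/\delta$. Finitely many repetitions, starting from $M_0$, bring the bound below $M_*$. This proves (iii).

If $\Delta=0$, the first term in \eqref{key} is a multiple of $M$ that need not be small. This case of (ii) is the content of the next lemma.

\begin{lemma}\label{crit}
If $\Delta=0$, then along every bounded solution $\limsup_{t\to\infty}v(t)$ is at most a constant that depends only on the data and $d$.
\end{lemma}

For (iv), we first construct signals and then systems that generate them.

\begin{lemma}\label{signals}
Let $\alpha>0$ and $\Delta'>\Delta$. There is $d_0$ such that, if $d\ge d_0$, $R\ge1$ and $R^{\Delta'}\le d^2$, then there are non-negative Lipschitz functions $y_i,W_i$ on $\R$, $0\le i\le n$, with a common period, such that $\max W_n\ge R$ and, almost everywhere,
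\begin{equation}\label{sig}
y_i\dot y_i+\dot W_i\le y_iu_i+1-y_i^{2\alpha}-W_i^\beta ,
\end{equation}
where $u_0:=0$ and $u_i:=d(y_{i-1}-y_i)$ for $i\ge1$.
\end{lemma}

We may assume that $\alpha>0$, since increasing $\alpha$ slightly strengthens \eqref{diss} and preserves $\Delta<\Delta'$. Mollify the signals of Lemma~\ref{signals}. Because they are Lipschitz, \eqref{sig} persists up to a uniformly small error. Then add $1$ to each $W_i$. Since $(W+1)^\beta\le W^\beta+1$, we obtain smooth periodic signals with $W_i\ge1$ and
\[
\dot w_i+\dot W_i<y_iu_i+3-w_i^\alpha-W_i^\beta .
\]
If the period is $2\pi/\omega$, put
\[
x_i(t):=\big(y_i(t),\ \sqrt{2W_i(t)}\cos\omega t,\ \sqrt{2W_i(t)}\sin\omega t\big).
\]
For $x=(y,z)\in\R\times\R^2$, let $V:=|x|^2/2$, $W:=|z|^2/2$ and $H:=w^\alpha+W^\beta-3$. The polar angle of $z$ determines $t$ modulo the period. Hence $\dot x_i-(u_i,0,0)$ extends from the curve to a smooth vector field $F_i$ on $\{z\ne0\}$, and $x^\top F_i<-H$ near the curve. The field $-x$ satisfies the same inequality everywhere, as $w^\alpha+W^\beta\le2+V$. Combining the two fields with a smooth cut-off, we get a smooth field $\tilde F_i$ on $\R^3$ that equals $F_i$ on the curve and satisfies $x^\top\tilde F_i\le-H$.

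The systems $\dot x_i=\tilde F_i(x_i)+(u_i,0,0)$, with their first coordinates as outputs, satisfy \eqref{sp}. They satisfy \eqref{diss} with $c=3$, $\lambda=1/2$, $\psi\equiv3$, and any $\rho$ such that $V\ge\rho$ implies $w^\alpha+W^\beta\ge6$. The curves $x_i(\cdot)$ form the required periodic solution.
\end{proof}

In the proofs below, $\chi_i$ is the indicator function of $\{V_i<\rho\}$. Other auxiliary notation is local to each proof.

\begin{proof}[Proof of Lemma \ref{sub}]
The letter $C$ denotes constants that depend only on the data. Put
\[
\mu:=\tfrac\lambda2M^{\beta-1},\qquad
\delta:=\tfrac12\min\Big\{1,\ \mu,\ \tfrac14\min_{[\rho,M]}\psi\Big\},\qquad
\Theta:=dM^{2-2\beta}=\frac{\lambda^2d}{4\mu^2}\ge1 .
\]
Since $W_i\le M$, we have $\mu W_i\le\frac\lambda2W_i^\beta$. Hence $H_i-\mu W_i\ge H_i/2$ where $V_i\ge\rho$. With $c_1:=1+c+\lambda\rho$, it follows that
\begin{equation}\label{Hlow}
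H_i-\mu W_i\ge2\delta+\tfrac\lambda4(w_i^\alpha-1)_+-c_1\chi_i .
\end{equation}
Define
\[
\av\phi(t):=\mu\int_0^te^{-\mu(t-s)}\phi(s)\,ds,\qquad
p_i(t):=re^{-\mu t}+\av{w_i}(t),
\]
so that $\dot p_i=\mu(w_i-p_i)$. The difference $z_i:=V_i-p_i$ satisfies $z_i(0)\le-1$ and $\dot z_i+\mu z_i=\dot V_i+\mu W_i$. We integrate this equation and use \eqref{sp}, \eqref{Hlow} and $2\delta\le\mu$, to get
\begin{equation}\label{pineq}
\dot p_i\le\mu(V_i-p_i)\le
\av{y_i^\top u_i}-2\delta-\tfrac\lambda4\av{(w_i^\alpha-1)_+}+c_1\av{\chi_i}.
\end{equation}
Since the weights are constant, \eqref{id} gives
\begin{equation}\label{avid}
\av{y_i^\top u_i}\le-(Lp)_i-\av{|u_i|^2}/(2d).
\end{equation}

We claim that, for a large enough $K\ge3$ depending only on the data,
\begin{equation}\label{barrier}
p_i(t)<b(t):=K\Theta^{(1-\alpha)/(1+\alpha)}+(3r-\delta t)_+
\end{equation}
for all $i$ and $t\in[0,t_1]$. Otherwise, let $t>0$ be the first time at which some $p_i$ reaches $b$, and put $B:=b(t)$. At this time $(Lp)_i\ge0$ and $\dot p_i\ge-\delta$, so \eqref{pineq} and \eqref{avid} imply
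\begin{equation}\label{contact}
\frac{\av{|u_i|^2}(t)}{2d}+\frac\lambda4\av{(w_i^\alpha-1)_+}(t)
<c_1\av{\chi_i}(t)\le c_1 .
\end{equation}
We show that $B\le C\Theta^{(1-\alpha)/(1+\alpha)}$ with $C$ independent of $K$, which is a contradiction for $K>C$.

\case{Case 1} $\alpha=0$. By \eqref{contact}, $\av{\chi_i}(t)>0$, so there is a last time $s\in[0,t]$ at which $V_i\le\rho$. Then $\av{\chi_i}(t)\le e^{-\mu(t-s)}$, and \eqref{contact} yields $\int_s^te^{\mu(\xi-s)}|u_i|^2d\xi\le2dc_1/\mu$. On $(s,t]$ we have $\dot V_i\le\sqrt{2V_i}\,|u_i|$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{rise}
\sqrt{2V_i(t)}\le\sqrt{2\rho}
+\Big(\frac1\mu\int_s^te^{\mu(\xi-s)}|u_i|^2d\xi\Big)^{1/2}.
\end{equation}
Thus $V_i(t)\le C\Theta$. Since $\mu(w_i-p_i)\ge-\delta$ at time $t$, we get $B\le V_i(t)+1\le C\Theta$.

\case{Case 2} $\alpha>0$. Let $t_*:=(t-1/\mu)_+$. For $s\in[t_*,t]$ we have $p_i(s)\le B+1\le4B/3$ and $\av{|u_i|^2}(s)\le e\av{|u_i|^2}(t)\le Cd$. Hence $\av{y_i^\top u_i}(s)\le C\sqrt{dB}$, and \eqref{pineq} gives
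\[
w_i(s)\le V_i(s)\le h:=C\big(B+\sqrt{\Theta B}\big).
\]
Moreover, $e^{-\mu(t-t_*)}p_i(t_*)\le B/2$. For $t_*>0$ this follows from $4/(3e)<1/2$, and for $t_*=0$ from $B\ge3r-1\ge2p_i(0)$. Therefore, by \eqref{contact},
\[
\frac B2\le\mu\int_{t_*}^te^{-\mu(t-s)}w_i(s)\,ds
\le h^{1-\alpha}\av{w_i^\alpha}(t)
\le C\big(B+\sqrt{\Theta B}\big)^{1-\alpha}.
\]
If $B\ge\Theta$, this gives $B\le C$. If $B<\Theta$, it gives $B^{1+\alpha}\le C\Theta^{1-\alpha}$.

\smallskip
This proves \eqref{barrier}. Now \eqref{pineq} and \eqref{avid} give $V_i\le b+(db+c_1)/\mu\le CdM^{1-\beta}b$. This is \eqref{key}, because $(1-\beta)(3-\alpha)=1+\alpha-\Delta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{crit}]
We gain the missing small factor by averaging at many separated time scales at once, as in pigeonhole arguments for critical problems. The point is that these scales must share a bounded amount of dissipation. Note that $\Delta=0$ implies $\alpha,\beta<1$. In this proof, $C$ depends only on the data and $d$.

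Let $\Omega$ be the set of locally uniform limits of the shifts $x(t_n+\cdot)$, $t_n\to\infty$, of the given solution. By the Arzel\`a--Ascoli theorem, $\Omega$ is a non-empty, compact, shift-invariant and uniformly bounded set of solutions defined on $\R$. The number $M:=\limsup v(t)$ is the largest value taken by the $V_i$ along these solutions. We work in $\Omega$, omit the node index where possible, and write
\[
\av\phi_\nu(t):=\nu\int_{-\infty}^te^{-\nu(t-s)}\phi(s)\,ds .
\]
These averages commute with each other and with $L$. They satisfy $\av{\dot\phi}_\nu=\frac d{dt}\av\phi_\nu=\nu(\phi-\av\phi_\nu)$ and
\begin{equation}\label{twice}
\av{\av\phi_\nu}_\mu\le2\av\phi_\mu\qquad\text{if }\phi\ge0,\ \nu\ge2\mu .
\end{equation}

Let $E:=y^\top u-\dot V\ge H$ and $D:=E_++|u|^2+\alpha w^\alpha$. If $\alpha>0$, then \eqref{diss} gives $H\ge1/C$, and hence $w^\alpha\le CH$, on $\{V\ge\rho\}$. So, for any $\alpha$, \eqref{diss} and \eqref{id} provide $\kappa\in(0,1]$ and $c_2>0$, depending only on the data and $d$, such that
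\begin{equation}\label{basic}
\dot V+Lw\le c_2\chi-\kappa D-2\kappa W^\beta .
\end{equation}
We need two ways of controlling $V$ by $D$. First,
\begin{equation}\label{twosided}
|\dot V|\le\sqrt{2VD}+D\qquad\text{where }V\ge\rho .
\end{equation}
Second, if $\alpha>0$ and $\theta:=\min\{\alpha,\beta\}$, then for all $s$ and all $T>0$,
\begin{equation}\label{GN}
V(s)\le C\Big(1+\frac1T\int_{s-T}^sD\Big)^{1/\theta}
+C\Big(\int_{s-T}^sD\Big)^{2/(1+\alpha)} .
\end{equation}
To see this, start at a point of $[s-T,s]$ where $D$ does not exceed its mean, and use $V^\theta\le C(1+D)$ there. Then integrate $\frac d{dt}V^{(1+\alpha)/2}\le\sqrt2\,w^{\alpha/2}|u|\le CD$, which holds where $V\ge\rho$.

\case{Step 1} \emph{an inequality at each level.} Put $\mu:=\kappa M^{\beta-1}$. To a level $m\ge1$ we associate
\[
\nu:=\kappa m^{\beta-1},\qquad A:=\frac{\nu m}{4d},\qquad h:=\nu^{-2/(1+\alpha)},
\]
\[
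p:=\av w_\nu,\qquad q:=(p-A)_+,\qquad I:=\one_{\{p>A\}},\qquad Z:=\av{(W-m)_+}_\nu .
\]
The condition $\Delta=0$ says precisely that $h^{1-\alpha}/A$ does not depend on $m$. We consider only levels with $A\ge4\rho+c_2$.

Let $m\le M$. Both $\nu\min\{W,m\}$ and $\mu W$ are at most $\kappa W^\beta$, so averaging \eqref{basic} at the rate $\nu$ gives
\begin{equation}\label{level}
\dot p+\dot Z+\mu Z+\nu\min\{W,m\}+Lp\le\av{c_2\chi-\kappa D}_\nu .
\end{equation}
We deduce that, almost everywhere,
\begin{equation}\label{trunc}
\dot q+\dot Z+\mu Z+Lq\le I\av{c_2\chi-\kappa D}_\nu .
\end{equation}
Where $p>A$, this holds because $\dot q=\dot p$ and $Lq\le Lp$. Where $p\le A$, we have $\dot q=0$ almost everywhere and $Lq\le0$. If moreover $W\le m$, then $\dot Z=-\nu Z\le-\mu Z$, as needed. If instead $W>m$, we insert $\dot p\ge-dA$, $Lp\ge Lq-dA$ and $\nu m=4dA$ in \eqref{level}, and find $\dot Z+\mu Z+Lq\le c_2-2dA\le0$.

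\case{Step 2} \emph{different levels use different parts of the dissipation.} Let $\zeta:=\theta/4$ if $\alpha>0$, and $\zeta:=1/4$ if $\alpha=0$.

\begin{fact}\label{band}
For every $\Gamma\ge1$ there is $C_\Gamma$, and for every level $m$ there is a compact interval $\mathcal B\subset[A/4,\infty)$, such that
\[
I\av\chi_\nu\le\big\langle(\Gamma^{-1}+C_\Gamma\one_{\{V\in\mathcal B\}})D\big\rangle_{\zeta\nu}.
\]
Here $C_\Gamma$ depends only on the data, $d$ and $\Gamma$, while $\mathcal B$ depends also on $m$.
\end{fact}

It suffices to prove this at time $0$, assuming that $p>A$, $\av\chi_\nu>0$ and $\av D_{\zeta\nu}<\Gamma$ at that time. The value of $C_\Gamma$ may increase from line to line.

Suppose that $\alpha>0$. For $s\le0$ we have $\int_{s-1/\nu}^sD\le C\Gamma\nu^{-1}e^{\zeta\nu|s|}$, so \eqref{GN} gives $V(s)\le C_\Gamma he^{\nu|s|/2}$. Let $\mathcal B:=[A/2,Kh]$. The times at which $V<A/2$ contribute at most $A/2$ to $p(0)$. At the times at which $V>Kh$,
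\[
w\le w^\alpha V(Kh)^{-\alpha}\le C_\Gamma K^{-\alpha}A\,D\,e^{\nu|s|/2}.
\]
These times contribute at most $C_\Gamma K^{-\alpha}A$, which is at most $A/4$ for a suitable $K=K(\Gamma)$. Hence the times at which $V\in\mathcal B$ contribute at least $A/4$. At these times $w\le w^\alpha(Kh)^{1-\alpha}\le C_\Gamma AD$. Thus $\av{\one_{\{V\in\mathcal B\}}D}_\nu\ge1/C_\Gamma$. This suffices, since $\av\phi_{\zeta\nu}\ge\zeta\av\phi_\nu$ for $\phi\ge0$.

Suppose that $\alpha=0$, so that $\nu^2A$ does not depend on $m$. Let $-T_0\le0$ be the last time at which $V\le\rho$. Then $\av\chi_\nu\le e^{-\nu T_0}$. Since $p(0)>A$, there is $T_1\ge0$ with $V(-T_1)>\ell_1:=\frac12Ae^{\nu T_1/2}$. Put $T:=\max\{T_0,T_1,1/\nu\}\ge1$. For each $\ell\in[2\rho,\ell_1]$, the function $V$ crosses $[\ell/2,\ell]$ during $[-T,0]$. By \eqref{twosided}, the integral $G$ of $D$ over this crossing satisfies $\ell/2\le\sqrt{2\ell TG}+G$. Hence $G\ge\ell/(32T)$, and
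\[
\av{\one_{\{V\in[\ell/2,\ell]\}}D}_{\nu/4}
\ge\frac{\nu\ell}{128T}e^{-\nu T/4}\ge\frac{\ell}{CA}e^{-3\nu T/8}.
\]
If $T=T_1$, the choice $\ell=\ell_1$ gives $e^{\nu T/8}\le C\Gamma$. So in all cases $\nu T\le\nu T_0+C_\Gamma$. The choice $\ell=A/2$ now gives the lower bound $e^{-\nu T_0}/C_\Gamma$, and Fact~\ref{band} follows with $\mathcal B:=[A/4,A/2]$.

\case{Step 3} \emph{the maximum principle.} Fix $\Gamma$, an integer $J\ge\Gamma C_\Gamma$, and levels $m_1<\dots<m_J$ whose intervals $\mathcal B$ are disjoint. The index $k$ will refer to the level $m_k$. These choices depend only on the data, $d$ and $\Gamma$. We may therefore assume that $M$ is large in terms of them, and in particular that $2\mu\le\zeta\nu_J$. The constants implied by $O(\cdot)$ and $o(\cdot)$, as $M\to\infty$, may depend on these choices, but $C$ does not. By Fact~\ref{band} and \eqref{twice},
\begin{equation}\label{count}
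\sum_k\av{I_k\av\chi_{\nu_k}}_\mu\le\frac{4J}\Gamma\av D_\mu .
\end{equation}
At each node, define
\[
\Lambda:=\frac{8c_2J}{\kappa\Gamma},\qquad S:=\Lambda w+\sum_kq_k,\qquad Q:=\av S_\mu .
\]
Inequality \eqref{level} with $m=M$ reads
\begin{equation}\label{top}
\tfrac d{dt}\av w_\mu+\mu W+L\av w_\mu\le\av{c_2\chi-\kappa D}_\mu .
\end{equation}
We average \eqref{trunc} at the rate $\mu$, note that $\av{\dot Z+\mu Z}_\mu=\mu Z\ge0$, sum over $k$, and add $\Lambda$ times \eqref{top}. The result is
\[
\dot Q+LQ\le\Lambda\av{c_2\chi-\kappa D}_\mu
+\sum_k\av{I_k\av{c_2\chi-\kappa D}_{\nu_k}}_\mu .
\]
By compactness and shift invariance, $Q$ attains its maximum $Q_*$ over all nodes, times and solutions in $\Omega$, and it does so at time $0$. There $\dot Q=0$ and $LQ\ge0$. By \eqref{count} and the choice of $\Lambda$, the maximizing node and solution satisfy
\begin{equation}\label{gain}
\av D_\mu(0)\le C\av\chi_\mu(0),\qquad
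\sum_k\av{I_k\av D_{\nu_k}}_\mu(0)\le C\Lambda\av\chi_\mu(0).
\end{equation}

\case{Step 4} \emph{we show that} $Q_*\le C\Lambda M^\beta+o(M^\beta)$.

Suppose that $\alpha>0$. By \eqref{gain}, $\int_{-3/\mu}^0D\le C/\mu$. Then \eqref{GN} gives $V\le C\mu^{-2/(1+\alpha)}$ on $[-2/\mu,0]$, and so $w\le w^\alpha V^{1-\alpha}\le CM^\beta D$ there. On $[-1/\mu,0]$ it follows that
\[
p_k\le CM^\beta\av D_{\nu_k}+Me^{-\nu_k/\mu}.
\]
Since $\beta<1$, the last term is at most $A_k$ for large $M$. Hence $q_k\le CM^\beta I_k\av D_{\nu_k}$ on this interval. Using $Q(-1/\mu)\le Q_*$ and \eqref{gain}, we obtain
\[
(1-e^{-1})Q_*\le\mu\int_{-1/\mu}^0e^{\mu s}S(s)\,ds\le C\Lambda M^\beta .
\]

Suppose that $\alpha=0$, so that $M^\beta=\kappa^2\mu^{-2}$. Since $D>0$ wherever $\chi=0$, \eqref{gain} forces $\av\chi_\mu(0)>0$. Let $s\le0$ be the last time at which $V\le\rho$. Then $\av\chi_\mu(0)\le e^{\mu s}$, and \eqref{gain} gives
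\begin{equation}\label{gain0}
\int_{-\infty}^0e^{\mu(\xi-s)}D\,d\xi\le\frac C\mu,\qquad
\sum_k\epsilon_k\le C\Lambda,
\end{equation}
where $\epsilon_k:=\mu\int_s^0e^{\mu(\xi-s)}I_k\av D_{\nu_k}d\xi$. As in \eqref{rise}, $V(0)\le C\mu^{-2}$. Integrating \eqref{twosided} from a maximum point of $V$ on $[s-T,s]$ until $V$ reaches $\rho$, we also find that, for $T\ge0$,
\[
V(s-T)\le2\rho+2(1+T)\int_{s-T}^sD\le C(1+T)e^{\mu T}/\mu .
\]
Hence $U_k:=\av V_{\nu_k}\ge p_k$ satisfies $U_k(s)=O(1/\mu)$. Let $\bar U_k$ be its maximum on $[s,0]$, and integrate
\[
\dot U_k\le\big(2p_k\av D_{\nu_k}\big)^{1/2}+c\av\chi_{\nu_k}
\]
from $s$. The last term contributes at most $c/\nu_k$. For the first term we use the Cauchy--Schwarz inequality with the weight $e^{\mu(\xi-s)}$. The times with $I_k=0$, at which $p_k\le A_k$, contribute $O(1/\mu)$, by \eqref{twice} and \eqref{gain0}. The times with $I_k=1$ contribute at most $(2\bar U_k\epsilon_k)^{1/2}/\mu$. Thus $\bar U_k\le2\epsilon_k\mu^{-2}+O(1/\mu)$. Since $\dot Q(0)=0$,
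\[
Q_*=S(0)\le\Lambda V(0)+\sum_k\bar U_k\le C\Lambda\mu^{-2}+O(1/\mu).
\]

\case{Step 5} \emph{conclusion.} Let $P_*$ be the maximum of $\av w_\mu$ over all nodes, times and solutions in $\Omega$, and let it be attained at time $t$. At the corresponding node, $\av w_\mu\ge P_*/e$ on $[t,t+1/\mu]$. So at time $t+1/\mu$,
\[
\av{q_k}_\mu\ge\av{\av w_\mu}_{\nu_k}-A_k
\ge e^{-1}(1-e^{-2})P_*-A_k\ge P_*/4-A_k .
\]
Hence $P_*\le4Q_*/J+O(1)$. On the other hand, \eqref{top} gives $\mu V\le(\mu+d)P_*+c_2$ everywhere. Together with Step 4, this yields
\[
\kappa M^\beta=\mu M\le2dP_*+c_2\le C\Gamma^{-1}M^\beta+o(M^\beta).
\]
Choose $\Gamma\ge2C/\kappa$. The last inequality then bounds $M$ in terms of the data and $d$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{signals}]
If $\alpha=1$, take $n=1$ and the constants $y_0=1$, $W_0=0$, $y_1=1/2$, $W_1=(d/4)^{1/\beta}$. They satisfy \eqref{sig}. Since $\Delta=2\beta$, we have $W_1\ge d^{2/\Delta'}\ge R$ for large $d$.

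Now let $0<\alpha<1$. In the construction, certain nodes store the energy of a train of pulses and release it into one taller pulse, and this is repeated. We use the time $s=dt-i$ at node $i$, and write $Y^+(s):=Y(s+1)$. Let $q:=1/(1-\alpha)>1$. Fix $g:\R\to[0,1]$ that vanishes outside $(0,1)$, is smooth and positive on $(0,1)$, and equals $x^q$ on $[0,1/3]$ and $(1-x)^q$ on $[2/3,1]$.

\begin{fact}\label{pulse}
There is $C_0\ge12$, depending only on $g$, such that if $d,\tau\ge C_0$ and $dB^{2-2\alpha}\ge C_0\tau^2$, then $Y(s):=Bg(s/\tau)$ satisfies
\[
YY'\le Y\big((1+\epsilon)Y^+-Y\big)+(1-Y^{2\alpha})/d,\qquad\epsilon:=C_0/\tau^2 .
\]
\end{fact}

To prove this, put $G:=Y^+-Y-Y'$. We need $Y(G+\epsilon Y^+)\ge(Y^{2\alpha}-1)/d$, which is clear where $Y=0$. Let $C$ denote constants that depend only on $g$. For $s/\tau\in[1/4,3/4]$ we have $|G|\le CB/\tau^2$ and $Y,Y^+\ge B/C$. For large $C_0$, it follows that $Y(G+\epsilon Y^+)\ge B^2/\tau^2\ge B^{2\alpha}/d$.

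At a distance $\ell\in(0,\tau/4]$ from an end of the support, $Y=k\ell^q$ with $k:=B\tau^{-q}$. According to the end, $G/k$ equals
\[
(\ell+1)^q-\ell^q-q\ell^{q-1}\qquad\text{or}\qquad(\ell-1)_+^q-\ell^q+q\ell^{q-1}.
\]
By convexity, both expressions are positive for $\ell>0$. They behave like $1$ and $q\ell^{q-1}$, respectively, as $\ell\to0$, and like $\frac12q(q-1)\ell^{q-2}$ as $\ell\to\infty$. For $\ell\le1$ we therefore have $YG\ge Y^2/C\ge(Y^{2\alpha}-1)/d$, if $C_0\ge C$. For $\ell\ge1$, since $q-1=\alpha q$,
\[
YG\ge\frac{k^2\ell^{2q-2}}C=\frac{B^{2-2\alpha}}{C\tau^2}\,Y^{2\alpha}\ge\frac{Y^{2\alpha}}d .
\]
This proves Fact~\ref{pulse}. From now on, $d\ge C_0$.

\case{Step 1} \emph{sources.} An $(n,T,X)$-\emph{source} consists of non-negative Lipschitz functions $Y_1,\dots,Y_n,W_1,\dots,W_{n-1}$ and bounded measurable functions $\sigma_1,\dots,\sigma_n$, all vanishing outside $[0,T]$. We require that $\sigma_n\ge0$, that $\int\sigma_n=XT/d$, and that, almost everywhere and with $Y_0:=0$,
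\begin{align}
Y_iY_i'+\sigma_i&\le Y_i(Y_{i-1}^+-Y_i)+(1-Y_i^{2\alpha})/d,&&i\le n,\label{A1}\\
W_i'&\le\sigma_i-W_i^\beta/d,&&i<n.\label{A2}
\end{align}
Thus $\sigma_i$ is the power passed to the internal storage of node $i$. Both inequalities hold where $Y_i=W_i=\sigma_i=0$, and they are preserved when $Y_{i-1}$ is increased. Consequently, we may repeat a source in time, which multiplies $T$ by an integer and keeps $n$ and $X$. We may also connect sources in series, and put idle nodes in front of a source.

Consider an $(n,P,X)$-source and a number $\tau>0$. Put $M:=XP/d$, and suppose that
\begin{equation}\label{cond1}
M^\beta\le X/4,\qquad\tau\le P .
\end{equation}
To \emph{close} the source, redefine $\sigma_n:=-M/(2\tau)$ on $(P,P+\tau)$, and set
\[
W_n(s):=\Big(\int_0^s\sigma_n-\frac{Ms}{2(P+\tau)}\Big)_+\quad\text{on }[0,P+\tau],
\]
and $W_n:=0$ elsewhere. This function is Lipschitz, is at most $M$, is positive on $[P,P+\tau)$, and satisfies $W_n(P)\ge M/2$. Since $M/(2(P+\tau))\ge X/(4d)\ge M^\beta/d$, inequality \eqref{A2} now holds for $i=n$ as well. Inequality \eqref{A1} still holds.

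\case{Step 2} \emph{amplification.} Let $K\ge\max\{16,C_0\}$ be an integer and let $\tau:=\sqrt{C_0Kn}$, so that $\tau\ge C_0$ and $\epsilon=1/(Kn)$. Assume \eqref{cond1} and
\begin{equation}\label{cond2}
d\,(B/e)^{2-2\alpha}\ge C_0\tau^2,\qquad\text{where }B^2:=M/(2\tau).
\end{equation}
We claim that there is a $(2Kn,P+\tau,\eta KX)$-source, where $\eta\in(0,1)$ depends only on $g$.

Connect $K$ closed copies of the given source in series, and append one more node. On $[P,P+\tau]$, where all the $Y_i$ vanish so far, put $Y_i(s):=B_ig((s-P)/\tau)$, with
\[
B_i:=\lfloor i/n\rfloor^{1/2}(1+\epsilon)^{-i}B\quad(0\le i\le Kn),\qquad
B_{Kn+1}:=\frac{B_{Kn}}{2(1+\epsilon)} .
\]
Every non-zero $B_i$ is at least $B/e$, so Fact~\ref{pulse} applies. It reduces \eqref{A1} on $[P,P+\tau]$ to
\[
\sigma_i\le Y_i\big(Y_{i-1}^+-(1+\epsilon)Y_i^+\big).
\]
If $i\le Kn$ is not a multiple of $n$, both sides vanish. If $i=jn$ with $1\le j\le K$, the right-hand side is at least $-\sqrt j(\sqrt j-\sqrt{j-1})B^2\ge-B^2=\sigma_i$. If $i=Kn+1$, it equals $\frac12Y_{Kn+1}Y_{Kn}^+\ge0$, and its integral is at least
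\[
\frac{KB^2\tau}{16e^2}\min_{[1/4,\,5/6]}g^2=:2\eta KM\ge\eta KX(P+\tau)/d .
\]
We take a suitable fraction of this function as $\sigma_{Kn+1}$. Adding idle nodes in front proves the claim.

\case{Step 3} \emph{iteration.} Let $K>1/\eta$, and define
\[
n_k:=(2K)^k,\quad X_k:=(\eta K)^k,\quad\tau_k:=\sqrt{C_0Kn_k},\quad
\bar P_k:=\frac d{X_k}\Big(\frac{X_k}4\Big)^{1/\beta}.
\]
Then $\bar P_{k+1}\ge\bar P_k$ and $\tau_{k+1}\ge2\tau_k$. We construct $(n_k,T_k,X_k)$-sources with $T_k\le\bar P_k/2+\tau_k$. For $k=0$, take $T_0:=\tau_0$, $Y_1:=0$, and $\sigma_1:=1/d$ on $[0,T_0]$.

Given the $k$th source, repeat it in time up to the smallest multiple $P_k$ of $T_k$ that is at least $\bar P_k/4$. Then $P_k\le\max\{T_k,\bar P_k/2\}\le\bar P_k/2+\tau_k$. If $\tau_k\le\bar P_k/4$, then $\tau_k\le P_k\le\bar P_k$, so \eqref{cond1} holds. Moreover,
\begin{equation}\label{Mk}
M_k:=X_kP_k/d\ge\tfrac14(X_k/4)^{1/\beta}.
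\end{equation}
If \eqref{cond2} holds too, Step 2 gives the next source, with $T_{k+1}=P_k+\tau_k\le\bar P_{k+1}/2+\tau_{k+1}$.

Write $n_k=X_k^\nu$, where $\nu:=\log(2K)/\log(\eta K)$. By \eqref{Mk}, the two conditions $\tau_k\le\bar P_k/4$ and \eqref{cond2} both follow from
\begin{equation}\label{final}
d\ge C_1X_k^{\gamma},\qquad
\gamma:=\max\Big\{\frac\nu2+1-\frac1\beta,\ \ \frac{\nu(3-\alpha)}2-\frac{1-\alpha}\beta\Big\},
\end{equation}
for a constant $C_1$ independent of $k$ and $d$. As $K\to\infty$, we have $\nu\to1$. At $\nu=1$, the second entry of the maximum equals $\Delta/(2\beta)$ and exceeds the first by $\alpha(1/\beta-1/2)$. We can therefore fix $K$ so that $2\beta\gamma<\Delta'$.

Let $k_*$ be the first index with $(X_{k_*}/4)^{1/\beta}\ge8R$. For $k\le k_*$ we have $1\le X_k\le C_2R^\beta$, with $C_2$ independent of $R$ and $d$. If $\gamma\le0$, then $X_k^\gamma\le1$. If $\gamma>0$, then $X_k^\gamma\le C_2^\gamma d^{2\beta\gamma/\Delta'}$, and the exponent of $d$ is less than $1$. In both cases \eqref{final} holds for all $k\le k_*$ once $d\ge d_0$, with $d_0$ independent of $R$.

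Finally, close the $(n_{k_*},P_{k_*},X_{k_*})$-source and repeat it periodically. By \eqref{Mk}, its last node has $\max W_n\ge M_{k_*}/2\ge R$. Put $W_0:=0$. Adding \eqref{A1} and \eqref{A2} and multiplying by $d$, we see that the functions $t\mapsto Y_i(dt-i)$ and $t\mapsto W_i(dt-i)$ satisfy \eqref{sig}.
\end{proof}

\begin{thebibliography}{10}

\bibitem{LPL}
A.~Lazri, E.~Panteley, and A.~Lor\'ia, ``On the robustness of networks of heterogeneous semi-passive systems interconnected over directed graphs,'' arXiv:2307.14868, 2023.

\bibitem{LMPL}
A.~Lazri, M.~Maghenem, E.~Panteley, and A.~Lor\'ia, ``Global uniform ultimate boundedness of semi-passive systems interconnected over directed graphs,'' arXiv:2309.12480, 2023.

\bibitem{PGN}
A.~Pogromsky, T.~Glad, and H.~Nijmeijer, ``On diffusion driven oscillations in coupled dynamical systems,'' \emph{Int. J. Bifurcation and Chaos}, vol.~9, no.~4, pp.~629--644, 1999.

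\bibitem{SN}
E.~Steur and H.~Nijmeijer, ``Synchronization in networks of diffusively time-delay coupled (semi-)passive systems,'' \emph{IEEE Trans. on Circuits and Systems I}, vol.~58, no.~6, pp.~1358--1371, 2011.

\bibitem{MNR}
C.~Murguia, H.~Nijmeijer, and J.~Ruths, ``Synchronization in networks of diffusively coupled nonlinear systems: Robustness against time-delays,'' arXiv:1710.11276, 2017.

\bibitem{BK}
B.~Besselink and S.~Knorn, ``Scalable input-to-state stability for performance analysis of large-scale networks,'' \emph{IEEE Control Systems Letters}, vol.~2, no.~3, pp.~507--512, 2018.

\bibitem{Silva}
G.~F. Silva, A.~Donaire, R.~Middleton, A.~McFadyen, and J.~Ford, ``Scalable input-to-state stability of nonlinear interconnected systems,'' \emph{IEEE Trans. on Automatic Control}, vol.~70, pp.~1824--1834, 2025.

\bibitem{PL}
E.~Panteley and A.~Lor\'ia, ``Synchronization and dynamic consensus of heterogeneous networked systems,'' \emph{IEEE Trans. on Automatic Control}, vol.~62, no.~8, pp.~3758--3773, 2017.

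\bibitem{Pierre}
M.~Pierre, ``Global existence in reaction-diffusion systems with control of mass: A survey,'' \emph{Milan J. Math.}, vol.~78, pp.~417--455, 2010.

\bibitem{FMT}
K.~Fellner, J.~Morgan, and B.~Q. Tang, ``Uniform-in-time bounds for quadratic reaction-diffusion systems with mass dissipation in higher dimensions,'' arXiv:1906.06902, 2019.

\end{thebibliography}

\end{document}
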